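# A direct existence proof for some nonconvex control problems with a cost concave in the state.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roubíček proved that a free-endpoint control problem with additively separated state and control has a solution if, under standard growth conditions, the concavity of the cost in the state outweighs the curvature of the dynamics. We give a short proof that uses ordinary controls only. The adjoint states of a minimizing sequence have a uniformly convergent subsequence, and every measurable pointwise minimizer of the limit Hamiltonian is optimal. With one additional lemma, the argument extends from bounded controls to coercive problems with unbounded controls, including those governed by monotone semilinear elliptic equations in dimension at most three.

**Key words.** optimal control, existence without convexity, adjoint state, Hamiltonian, direct method.

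**2020 Mathematics Subject Classification.** 49J15, 49J20.

## 1. Introduction.

When the control set is not convex, the solvability of a control problem may depend on how the cost is curved in the state. Consider the problem

$$
\text{minimize }\ \sigma\int_0^T y(t)^2\,\mathrm dt\quad\text{subject to}\quad \frac{\mathrm dy}{\mathrm dt}=u(t)\in\{-1,1\},\quad y(0)=0. \tag{1.1}
$$

For $\sigma=1$, rapid switching brings the cost arbitrarily close to zero, a value that no control attains. For $\sigma=-1$, the control $u\equiv1$ is optimal.

Existence theorems of this kind go back to Neustadt [10] for problems linear in the state, and to Cellina and Colombo [3] for concave costs. They rest on Lyapunov's convexity theorem, which Bressan and Piccoli [2] combined with a Baire category argument. Balder [1] used relaxation and Bauer's extremal principle instead. Another approach analyses the maximum principle for an optimal relaxed control; see Roubíček and Schmidt [15] and Lou [9].

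Roubíček [13] applied Balder's scheme to nonlinear dynamics whose curvature is dominated by the concavity of the cost; for integral equations see [14]. His proof extends the problem to a weakly\* compact set of Young measures and shows, by an increment formula, that the extended cost is concave. Bauer's principle then gives an extreme minimizer. Finally, a measurable selection in a space of measures shows that this minimizer is an ordinary control.

We keep only the increment estimate, and only for ordinary controls. The rest is replaced by two observations:

- The adjoint states form a relatively compact set of continuous functions.
- If the adjoint states of a minimizing sequence converge, then a pointwise minimizer of the limit Hamiltonian costs no more than the terms of that sequence, up to an error tending to zero.

We take no limit of controls or states. Consequently, we need no relaxation, weak topology, extreme points, Lyapunov's theorem or maximum principle.

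The ingredients are classical. Increment formulas go back to Rozonoer [16]; see also [6, 17]. Lemma 1 below, which we prove in full, is the ordinary-control form of [13; Lemmas 1 and 2]. Replacing a control by a pointwise minimizer of its Hamiltonian is the basic step of the numerical method of Krylov and Chernous'ko [8], a relative of the conditional gradient method [5]. Coron, Deng and Zhang [4; Lemma 2.1 and Proposition 2.1] recently used compactness of adjoint states, together with Ekeland's principle, to prove existence without relaxation. They allow nonseparated data, but that proposition assumes a finite control set and an almost everywhere unique optimizer of the limit Hamiltonian, and it yields convergence of the controls. The point of this note is that concavity makes both uniqueness and convergence unnecessary. We are not aware of an earlier proof of Roubíček's theorem along these lines.

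Section 2 contains the complete proof of the main theorem [13; Proposition 1]. Sections 3 and 4 treat its two extensions [13; Propositions 2 and 3].

## 2. Main result.

We study the problem

$$
(\mathsf P)\quad\begin{cases}
\text{Minimize} & \displaystyle J(u):=\int_0^T g(t,y(t))+h(t,u(t))\,\mathrm dt\\[2mm]
\text{subject to} & \mathrm dy/\mathrm dt=G(t,y(t))+H(t,u(t)),\quad y(0)=0,\\[1mm]
& u\in U_{\rm ad}:=\{u\in L^\infty(0,T;\mathbb R^m);\ u(t)\in S(t)\text{ for a.a. }t\}.
\end{cases}
$$

The multivalued mapping $S$ is measurable and uniformly bounded, with nonempty compact values. The functions $g,G$ on $(0,T)\times\mathbb R^n$ and $h,H$ on $(0,T)\times\mathbb R^m$ are Carathéodory functions; $g,h$ take values in $\mathbb R$ and $G,H$ in $\mathbb R^n$. For some $a_0\in L^1(0,T)$, $a_1\in L^q(0,T)$ with $1<q<\infty$, and $b_1\ge0$, we assume

$$
|G(t,r)|\le a_1(t)+b_1|r|,\qquad |H(t,s)|\le a_1(t), \tag{2.1a}
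$$
$$
|g(t,r)|\le a_0(t),\qquad |h(t,s)|\le a_0(t), \tag{2.1b}
$$
$$
|G(t,r_1)-G(t,r_2)|\le a_0(t)|r_1-r_2|. \tag{2.1c}
$$

Primes denote derivatives in $r$. We also assume, with a continuous function $\beta$, that

$$
g(t,\cdot)\in C^1,\qquad G(t,\cdot)\in C^2,\qquad |g'(t,r)|+|G'(t,r)|\le a_0(t)+\beta(|r|). \tag{2.2}
$$

These conditions follow from those of [13]. The parametrization of $S$ and the Lipschitz bounds on $g'$ and $G'$ required there will not be needed.

By (2.1), every $u\in U_{\rm ad}$ has a unique state $y_u\in W^{1,q}(0,T;\mathbb R^n)$, the functional $J$ is bounded, and

$$
R:=\sup_{u\in U_{\rm ad}}\|y_u\|_\infty<\infty .
$$

The functions $a(t):=\sup_{|r|\le R}|g'(t,r)|$ and $A(t):=\sup_{|r|\le R}|G'(t,r)|$ are integrable by (2.2). Put

$$
b(t):=\int_t^Ta(\tau)\,\mathrm d\tau,\qquad B(t):=\int_t^TA(\tau)\,\mathrm d\tau .
$$

The concavity hypothesis [13; (2.8)–(2.9)] is that, for a.a. $t$,

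$$
g(t,\tilde r)-g(t,r)-g'(t,r)(\tilde r-r)\le-\alpha(t)|\tilde r-r|^2\qquad\text{whenever }|r|,|\tilde r|\le R, \tag{2.3}
$$
$$
\alpha(t)\ge\tfrac12\,b(t)\mathrm e^{B(t)}\sup_{|r|\le R}|G''(t,r)|. \tag{2.4}
$$

From now on we usually omit the argument $t$. The adjoint state $\lambda_u$ of a control $u$ is the absolutely continuous row vector solving the linear problem

$$
\frac{\mathrm d\lambda_u}{\mathrm dt}=-\lambda_uG'(y_u)-g'(y_u),\qquad\lambda_u(T)=0. \tag{2.5}
$$

Thus $|\lambda_u(t)|\le b(t)+\int_t^TA|\lambda_u|\,\mathrm d\tau$. Since $b$ is nonincreasing, Gronwall's inequality and (2.5) give

$$
|\lambda_u(t)|\le b(t)\mathrm e^{B(t)},\qquad\Big|\frac{\mathrm d\lambda_u}{\mathrm dt}(t)\Big|\le a(t)+b(0)\mathrm e^{B(0)}A(t). \tag{2.6}
$$

For a bounded measurable row vector $\lambda$, we write the control-dependent part of the Hamiltonian as

$$
\mathcal H_\lambda(t,s):=h(t,s)+\lambda(t)H(t,s).
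$$

We use the following standard fact on measurable selections [11; 14.6, 14.32 and 14.37].

**(MS)** Let $S$ be a measurable mapping with closed values in $\mathbb R^m$, and let $f$ be a real Carathéodory function. Then $t\mapsto\operatorname{argmin}_{s\in S(t)}f(t,s)$ is measurable and closed-valued. If its values are nonempty, it has a measurable selection.

**Lemma 1.** *Assume (2.1)–(2.4). Then, for all $u,v\in U_{\rm ad}$,*

$$
J(v)-J(u)\le\int_0^T\mathcal H_{\lambda_u}(v)-\mathcal H_{\lambda_u}(u)\,\mathrm dt. \tag{2.7}
$$

*Proof.* Write $y=y_u$, $z=y_v-y_u$, $\lambda=\lambda_u$, and

$$
Q:=\big[g(y+z)-g(y)-g'(y)z\big]+\lambda\big[G(y+z)-G(y)-G'(y)z\big]. \tag{2.8}
$$

Both $y$ and $y+z$ stay in the ball of radius $R$. By (2.3) and Taylor's formula, followed by (2.6) and (2.4),

$$
Q\le\Big(-\alpha+\tfrac12|\lambda|\sup_{|r|\le R}|G''(r)|\Big)|z|^2\le0. \tag{2.9}
$$

The two state equations and (2.5) yield

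$$
g(y+z)-g(y)+\frac{\mathrm d}{\mathrm dt}(\lambda z)=Q+\lambda\big[H(v)-H(u)\big].
$$

Add $h(v)-h(u)$ to both sides and integrate. Since $z(0)=0$, $\lambda(T)=0$ and $Q\le0$, we obtain (2.7). □

**Proposition 1.** *Assume (2.1)–(2.4). Then* $(\mathsf P)$ *has an optimal control.*

*Proof.* Choose $u_k\in U_{\rm ad}$ with $J(u_k)\to\inf J$, and put $\lambda_k:=\lambda_{u_k}$. By (2.6), the $\lambda_k$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, we may assume that $\lambda_k\to\lambda$ uniformly.

As $S(t)$ is compact, (MS) provides $u^*\in U_{\rm ad}$ such that $u^*(t)$ minimizes $\mathcal H_\lambda(t,\cdot)$ on $S(t)$ for a.a. $t$. Lemma 1 gives

$$
\begin{aligned}
J(u^*)-J(u_k)&\le\int_0^T\underbrace{\mathcal H_\lambda(u^*)-\mathcal H_\lambda(u_k)}_{\le\,0}\,\mathrm dt+\int_0^T(\lambda_k-\lambda)\big[H(u^*)-H(u_k)\big]\,\mathrm dt\\
&\le2\|a_1\|_{L^1}\|\lambda_k-\lambda\|_\infty\longrightarrow0 .
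\end{aligned}
$$

Hence $J(u^*)=\inf J$. □

**Remark 1.** The proof shows that *every* measurable pointwise minimizer of $\mathcal H_\lambda$ is optimal. This fails without concavity. In (1.1) with $\sigma=1$ the limit adjoint state is zero, so all controls minimize $\mathcal H_\lambda$, yet none is optimal. The proof also relies on the endpoint being free, as it is in [13], because we do not control $y_{u^*}(T)$.

## 3. An extension: unbounded controls.

Let $1\le p<\infty$, let $S$ be measurable and closed-valued, and replace $L^\infty$ by $L^p$ in the definition of $U_{\rm ad}$. We suppose that $U_{\rm ad}\neq\emptyset$. Instead of (2.1a) and (2.1b), assume

$$
c_0|s|^p\le g(t,r)+h(t,s)\le a_0(t)+C_0|s|^p, \tag{3.1}
$$
$$
|G(t,r)+H(t,s)|\le a_1(t)+b_1|r|+c_1|s|^{p-\varepsilon}, \tag{3.2}
$$

where $c_0,C_0,c_1>0$ and $0<\varepsilon\le p$. States are absolutely continuous solutions of the state equation. They belong to $W^{1,q}$ if $(p-\varepsilon)q\le p$, which can be arranged by decreasing $q>1$.

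We may move $g(t,0)$ into $h$ and $G(t,0)$ into $H$ without changing the problem. After this normalization, $|g|\le a_0$ and

$$
c_0|s|^p\le h(s)\le a_0+C_0|s|^p,\qquad|H(s)|\le a_1+c_1|s|^{p-\varepsilon}. \tag{3.3}
$$

Concavity will be required only on a ball containing the states of the controls in

$$
U_\varrho:=\{u\in U_{\rm ad};\ \|u\|_{L^p}\le\varrho\},
$$

where $\varrho$ is any number such that

$$
\sup_k\|u_k\|_{L^p}<\varrho\quad\text{for some minimizing sequence }\{u_k\}\subset U_{\rm ad}. \tag{3.4}
$$

By (3.1), every $\varrho>0$ with $c_0\varrho^p>\inf J$ qualifies. The only new task is to keep $u^*$ in $U_\varrho$, which we do by choosing a minimizer of least norm. The lemma is stated so that it also applies in Section 4.

**Lemma 2.** *Let $\Omega$ be a bounded open subset of a Euclidean space, and define $U_{\rm ad}$ and $U_\varrho$ as above, over $\Omega$. Let $h,H$ be Carathéodory functions satisfying (3.3) with $a_0,a_1\in L^1(\Omega)$. Let $J:U_{\rm ad}\to\mathbb R$ be bounded below, and let $\{u_k\}$ be as in (3.4). Suppose that $\lambda_k\to\lambda$ in $L^\infty$ and*

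$$
J(v)-J(u_k)\le\int_\Omega\mathcal H_{\lambda_k}(v)-\mathcal H_{\lambda_k}(u_k)\,\mathrm dx\qquad\text{for all }v\in U_\varrho\text{ and all }k. \tag{3.5}
$$

*Then $J$ attains its minimum on $U_{\rm ad}$.*

*Proof.* By (3.3), the functions $H(v)$ with $v\in U_\varrho$ are bounded in $L^1$. Hence (3.5) gives numbers $\eta_k\to0$, independent of $v$, such that

$$
J(v)+\int_\Omega\mathcal H_\lambda(u_k)-\mathcal H_\lambda(v)\,\mathrm dx\le\inf J+\eta_k\qquad\text{for all }v\in U_\varrho. \tag{3.6}
$$

By (3.3) and Young's inequality, there are $a_2\in L^1(\Omega)$ and $C>0$ with

$$
\tfrac12c_0|s|^p-a_2(x)\le\mathcal H_\lambda(x,s)\le a_2(x)+C|s|^p. \tag{3.7}
$$

So, for a.a. $x$, the minimizers of $\mathcal H_\lambda(x,\cdot)$ on $S(x)$ form a nonempty compact set. Applying (MS) twice, we choose measurably a minimizer $u^*(x)$ of least norm. Put

$$
d_k:=\mathcal H_\lambda(u_k)-\mathcal H_\lambda(u^*)\ge0 .
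$$

From $d_1\ge0$ and (3.7) we get $u^*\in L^p$, so $u^*\in U_{\rm ad}$. It suffices to prove that $u^*\in U_\varrho$, since (3.6) with $v=u^*$ then gives $J(u^*)=\inf J$.

Split $\Omega$ into finitely many measurable sets $E$, each so small that

$$
\int_E|u^*|^p\,\mathrm dx\le\varrho^p-\sup_k\|u_k\|_{L^p}^p .
$$

For each such $E$, the control $v$ equal to $u^*$ on $E$ and to $u_k$ elsewhere belongs to $U_\varrho$. Since $J(v)\ge\inf J$, inequality (3.6) yields $\int_Ed_k\,\mathrm dx\le\eta_k$. Therefore $d_k\to0$ in $L^1(\Omega)$ and, after passing to a subsequence, almost everywhere.

For a.a. $x$, the sequence $u_k(x)$ is then bounded by (3.7), and all its cluster points minimize $\mathcal H_\lambda(x,\cdot)$ on $S(x)$. The choice of $u^*$ implies $|u^*(x)|\le\liminf_k|u_k(x)|$. Fatou's lemma now gives $u^*\in U_\varrho$. □

**Proposition 2.** *Assume (2.1c), (2.2), (3.1), (3.2) and (3.4). Let (2.3) and (2.4) hold with $R:=\sup_{u\in U_\varrho}\|y_u\|_\infty$, this radius being used also in the definitions of $b$ and $B$. Then* $(\mathsf P)$*, with controls in $L^p$, has an optimal control.*

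*Proof.* The radius $R$ is finite by (3.2) and Gronwall's inequality, and $0\le J<\infty$ by (3.1). The proofs of (2.6) and (2.7) apply unchanged to $u,v\in U_\varrho$. Take $\{u_k\}$ from (3.4). By (2.6) and the Arzelà–Ascoli theorem, a subsequence of $\lambda_{u_k}$ converges uniformly. Inequality (2.7) gives (3.5), and Lemma 2 applies. □

**Remark 2.** In [13; Proposition 2] the radius is $\varrho=2^{1/p}\varrho_0$, where $\varrho_0>0$ is taken so large that $\varrho_0^p$ bounds the $p$-th moments of the optimal relaxed controls. For the bound supplied by coercivity, $c_0\varrho_0^p\ge\inf J$, condition (3.4) is immediate.

Condition (3.4) also holds for any smaller moment bound. By the relaxation theory [12] on which that definition of $\varrho_0$ rests, the relaxed minimum equals $\inf J$, and $\{|u_k|^p\}$ is uniformly integrable for every minimizing sequence. A subsequence therefore generates an optimal relaxed control, and $\|u_k\|_{L^p}^p$ converges to its $p$-th moment, which is at most $\varrho_0^p<\varrho^p$. This remark only compares the two hypotheses and is not used in our proofs.

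## 4. An extension: elliptic state equations.

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain; unlike in [13], it need not be convex. With $S$, $U_{\rm ad}$ and $U_\varrho$ as in Section 3, now over $\Omega$, consider

$$
(\mathsf P')\quad\begin{cases}
\text{Minimize} & \displaystyle J(u):=\int_\Omega g(x,y(x))+h(x,u(x))\,\mathrm dx\\[2mm]
\text{subject to} & \Delta y=G(x,y(x))+H(x,u(x))\quad\text{in the weak sense},\\[1mm]
& y\in W_0^{1,2}(\Omega),\quad u\in U_{\rm ad}.
\end{cases}
$$

The data are real-valued Carathéodory functions satisfying (3.1) and (3.2) on $\Omega$. In addition, we assume

$$
g(x,\cdot)\in C^1,\qquad G(x,\cdot)\in C^2,\qquad0\le G'(x,r)\le\beta(|r|),\qquad|g'(x,r)|\le a_1(x)+\beta(|r|), \tag{4.1}
$$
$$
|G(x,r)|\le a_1(x)+b_1|r|^{c/q},\qquad|H(x,s)|\le a_1(x)+b_1|s|^{p/q}. \tag{4.2}
$$

Here $\beta$ is continuous, $a_1\in L^q(\Omega)$, $q\ge1$, $q>n/2$ and $1\le c<\infty$, with $c\le6$ if $n=3$. These restrictions give $W_0^{1,2}\subset L^c$ and $L^q\subset W^{-1,2}$. By monotonicity, each control has a unique state $y_u$. The normalization leading to (3.3) preserves these hypotheses after enlarging $a_1$.

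In place of (2.6) we use a standard property of the Dirichlet Laplacian.

**(E)** If $\gamma\ge1$ and $\gamma>n/2$, the operator taking $f$ to the solution $w\in W_0^{1,2}(\Omega)$ of $\Delta w=f$ is compact from $L^\gamma(\Omega)$ into $C(\bar\Omega)$.

For $n=1$ this follows by integration. For $n\ge2$ it follows from the global Hölder estimate $\|w\|_{C^{0,\theta}(\bar\Omega)}\le C\|f\|_{L^\gamma}$, valid for some $\theta>0$ [7; Theorems 8.16 and 8.29].

Testing the state equation with $y_u$ and using monotonicity gives

$$
\|\nabla y_u\|_{L^2}^2\le-\int_\Omega\big(G(0)+H(u)\big)y_u\,\mathrm dx .
$$

Thus, for $u\in U_\varrho$, the states are bounded in $W_0^{1,2}$. By (4.2), the functions $\Delta y_u$ are then bounded in $L^q$, so (E) shows that

$$
R:=\sup_{u\in U_\varrho}\|y_u\|_\infty<\infty .
$$

For $u\in U_\varrho$, define the adjoint state $\lambda_u\in W_0^{1,2}(\Omega)$ by

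$$
\Delta\lambda_u=G'(y_u)\lambda_u+g'(y_u). \tag{4.3}
$$

By (4.1) and the Lax–Milgram lemma, $\lambda_u$ exists, is unique, and is bounded in $W_0^{1,2}$ independently of $u\in U_\varrho$. The right-hand side of (4.3) is therefore bounded in $L^\gamma$ with $\gamma=\min(q,2)>n/2$. By (E),

$$
\{\lambda_u;\ u\in U_\varrho\}\ \text{ is relatively compact in }C(\bar\Omega). \tag{4.4}
$$

**Proposition 3.** *Assume (3.1), (3.2), (3.4), (4.1) and (4.2). Let (2.3) hold on $\Omega$ with the radius $R$ just defined and with*

$$
\alpha(x)\ge\tfrac12\sup_{u\in U_\varrho}\|\lambda_u\|_\infty\ \sup_{|r|\le R}|G''(x,r)|. \tag{4.5}
$$

*Then* $(\mathsf P')$ *has an optimal control.*

*Proof.* Let $u,v\in U_\varrho$, and define $y,z,\lambda,Q$ as in the proof of Lemma 1. By (2.3) and (4.5), the estimate (2.9) holds, so $Q\le0$. Test the equation for $z$ with $\lambda$, and (4.3) with $z$. This gives

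$$
\int_\Omega\lambda\big[G(y+z)-G(y)+H(v)-H(u)\big]\,\mathrm dx=-\int_\Omega\nabla\lambda\cdot\nabla z\,\mathrm dx=\int_\Omega\big[\lambda G'(y)+g'(y)\big]z\,\mathrm dx .
$$

Together with (2.8), it follows that

$$
J(v)-J(u)=\int_\Omega Q+\mathcal H_\lambda(v)-\mathcal H_\lambda(u)\,\mathrm dx\le\int_\Omega\mathcal H_\lambda(v)-\mathcal H_\lambda(u)\,\mathrm dx .
$$

Hence the sequence from (3.4) satisfies (3.5) with $\lambda_k=\lambda_{u_k}$. By (4.4), a subsequence of the $\lambda_k$ converges uniformly, and Lemma 2 applies. □

In [13; Proposition 3] one has $\varrho=2^{1/p}\varrho_0$, where every minimizing sequence eventually lies in the ball of radius $\varrho_0>0$. Condition (3.4) then holds, so that result is contained in Proposition 3.
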